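# Exact Optimality of the Half Dosage in Probabilistic Factorial Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *probabilistic factorial design*, each of $n$ units receives each of $p$ treatments independently, with probabilities called dosages. Shyamal, Zhang and Uhler (2025) showed that the dosage $1/2$ is optimal up to a factor $1+O(\ln(n)/n)$ for estimating a $k$-way interaction model by truncated least squares. We remove this factor and locate the sample size at which exact optimality begins. Let $\beta\in\mathbb R^K$ be the coefficient vector and $\sigma^2$ the noise variance. For fixed $k$ and large $n$, uniformly in $p$, the half dosage is the unique minimizer of the mean squared error once $n\ge(1+\varepsilon)(1+\sigma^2/\|\beta\|_2^2)K$. This threshold cannot be lowered in general. We also give a formula for the excess error of other dosages, whose relative error vanishes even arbitrarily close to the half dosage. Finally, we extend exact optimality to all orders $k\le p$ with $O(pK)$ units, and to all distributions over combinations with $O(K^2\ln K)$ units.

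## 1. Introduction

Many experiments apply several treatments to the same unit in order to learn how they interact. In a pooled genetic screen, for example, the experimenter controls how often each perturbation is delivered, but not which perturbations reach a given cell. Shyamal, Zhang and Uhler (2025) formalized such experiments as probabilistic factorial designs and asked which dosages give the smallest estimation error.

Their main theorem (Theorem 4.2 there) states that the half dosage is optimal up to a factor $1+O(\ln(n)/n)$. It also places the minimizer within $\ell_\infty$-distance $O(\sqrt{\ln(n)/n})$ of the half dosage. The number $K$ of coefficients is treated as a constant, and the accompanying error bound requires on the order of $K^3\ln K$ units. Their simulations suggest that more is true, since the half dosage appears optimal already when $n$ is a small multiple of $K$.

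Concentration bounds alone cannot confirm this. An additive error in the risk, however small, exceeds the gap between the half dosage and its closest competitors. Moreover, when $n$ is proportional to $K$, the Gram matrix is not close to its mean. We therefore estimate the curvature of the risk, which is determined by the interaction between just two units.

**Contributions.** We prove the following.

- For fixed $k$, the half dosage is the unique exact minimizer over all dosages, from a sharp threshold that is linear in $K$ (Theorem 4.2 and Corollary 4.4).
- For dosages bounded away from $0$ and $1$, we determine the excess risk up to a factor $1+o(1)$ (Theorem 4.3).
- Exact optimality holds with absolute constants for every $k\le p$ (Section 5.1). With more units, it holds against all distributions over combinations (Section 5.2).

## 2. Related Works

**Randomized design.** The closest work is Shyamal et al. (2025), whose model, estimator and objective we adopt. We know of no later improvement of their optimality guarantee. Classical design theory uses convexity and symmetry to optimize functions of an information matrix (Kiefer, 1975). Sampling from such an optimum gives approximation guarantees (Rizk et al., 2020). Karwa and Airoldi (2026) prove exact minimax optimality of Bernoulli$(1/2)$ assignment in a different problem, with potential outcomes and an estimator optimized together with the design.

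**Least squares with random design.** Under uniform sampling, an error of order $\sigma^2K/n$ is already known to need far fewer than $K^3\ln K$ units. Matrix concentration gives $O(K\ln K)$ (Cohen et al., 2013), and moment or small-ball conditions give $O_k(K)$ (Oliveira, 2016; Mourtada, 2022). Weinberger (2026) finds the dependence on $k$ for the worst subspace of low-degree polynomials. These results bound the error of a given sampling distribution and do not identify the best one.

**Random matrices.** Misiakiewicz (2022) proves the Marchenko–Pastur law for polynomial features on the cube, and Lemma A.1 is a biased version of his variance computation. Lemma A.2 uses the barrier method of Batson et al. (2012), in the random form developed by Srivastava and Vershynin (2013), Yaskov (2014), and Chafaï and Tikhomirov (2018). Lemma A.3 is a standard leave-one-out argument (Bai and Zhou, 2008); see Fan et al. (2026) for recent local laws with dependent features. The first-order formula for the risk is thus of a familiar kind. The new steps are the curvature estimates and the comparison of all dosages.

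## 3. Setup and Model

In this section, we recall the design and the outcome model.

### 3.1 Probabilistic Factorial Design Setup

A dosage is a vector $\mathbf d\in[0,1]^p$. The assignments $x_1,\dots,x_n\in\{-1,1\}^p$ have independent entries, with $\mathbb P(x_{m,i}=1)=d_i$. We write $\mu_i=2d_i-1$, so that the half dosage $\mathbf{\tfrac12}$ corresponds to $\mu=0$. A dosage is *$\gamma$-regular* if $1-\mu_i^2\ge\gamma$ for all $i$.

### 3.2 Outcome Model

Let $\phi_S(x)=\prod_{i\in S}x_i$ and $\phi(x)=(\phi_S(x))_{|S|\le k}$. Unit $m$ has outcome $\beta^\top\phi(x_m)$ plus independent $N(0,\sigma^2)$ noise, where $0<\|\beta\|_2\le B$. Put

$$K=\sum_{j\le k}\binom pj,\qquad K_1=\sum_{j\le k-1}\binom{p-1}j,\qquad b=\frac{\|\beta\|_2^2}{\sigma^2},\qquad \tau=\frac{B^2}{\sigma^2}.$$

Here $K_1$ counts the coefficients that involve a given treatment. Hence $pK_1=\sum_{|S|\le k}|S|\le kK$.

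## 4. Optimal Experimental Design

We first describe the estimator and then state the main results. Full proofs are in Appendix A.

### 4.1 Estimator

Let $G=\sum_m\phi(x_m)\phi(x_m)^\top$ and $T=\operatorname{tr}G^{-1}$, with $T=\infty$ if $G$ is singular. The truncated OLS estimator $\hat\beta$ is the least squares estimator if $T\le\tau$, and zero otherwise. Averaging over the noise gives the normalized risk

$$R(\mathbf d):=\sigma^{-2}\,\mathbb E\|\hat\beta-\beta\|_2^2=\mathbb E\Psi,\qquad \Psi=\begin{cases}T&\text{if }T\le\tau,\\ b&\text{otherwise.}\end{cases}$$

Note that $\min(T,b)\le\Psi\le\tau$. Let $\Sigma=\mathbb E\phi\phi^\top$, which has trace $K$, and let $V(\mathbf d)=\operatorname{tr}\Sigma^{-1}$.

**Lemma 4.1.** *The risk $R$ is a polynomial in $\mu$ that is even in each coordinate. For $\mathbf d\in(0,1)^p$,*

$$V(\mathbf d)=\sum_{|S|\le k}\prod_{i\in S}\frac{1+\mu_i^2}{1-\mu_i^2}\ \ge\ K+2K_1\sum_{i=1}^p\frac{\mu_i^2}{1-\mu_i^2}.\tag{1}$$

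### 4.2 Passive Setting

The dosage is chosen once, before any data are seen. Define $n_\star=(1+1/b)K$.

**Theorem 4.2.** *Fix $k\ge1$, $\varepsilon\in(0,1]$ and $r\ge1$. There is $n_0=n_0(k,\varepsilon,r)$ such that the following holds for every $p$. If $n\ge\max\{n_0,(1+\varepsilon)n_\star\}$ and $\tau\le n^r$, then*

$$R(\mathbf d)-R(\mathbf{\tfrac12})\ \ge\ \frac{\varepsilon K_1}{kn}\,\|\mathbf d-\mathbf{\tfrac12}\|_2^2\qquad\text{for all }\mathbf d\in[0,1]^p.$$

*In particular, the half dosage is the unique minimizer of the mean squared error.*

For a fixed model and large $n$, the earlier factor $1+O(\ln(n)/n)$ thus becomes $1$, and the earlier radius becomes $0$. The theorem also lets $p$ grow with $n$. If $\|\beta\|_2/\sigma\to\infty$, it applies from $(1+2\varepsilon)K$ units, while $K$ units are needed for $G$ to be invertible.

The main step is a formula for the cost of deviating from the half dosage.

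**Theorem 4.3.** *Fix $k,\varepsilon,r$ as above and $\gamma\in(0,1]$. Suppose that $n\ge(1+\varepsilon)K$ and $\tau\le n^r$, and that $\mathbf d$ is $\gamma$-regular with*

$$(1+\varepsilon)\frac{V(\mathbf d)}{n-K}\le\tau.\tag{2}$$

*Then, as $n\to\infty$, uniformly in all parameters that are not fixed,*

$$R(\mathbf d)=(1+o(1))\frac{V(\mathbf d)}{n-K},\qquad R(\mathbf d)-R(\mathbf{\tfrac12})=(1+o(1))\frac{V(\mathbf d)-K}{n-K}.$$

*Proof sketch.* We first compute $R$ with an error of order $K_1/n$, plus a vanishing fraction of $(V-K)/n$. This proves Theorem 4.3 unless $V-K=O(K_1)$.

In the remaining region, $\Sigma$ is well conditioned. The derivative $\partial^2R/\partial\mu_i^2$ is a multiple of the correlation between $\Psi$ and the product of the centered $i$-th assignments of two units. Removing these two units from $G$, we show that $\partial^2R/\partial\mu_i^2$ is asymptotic to $(n-K)^{-1}\partial^2V/\partial\mu_i^2$. Both $R$ and $V$ are even, so integrating twice preserves the relative error.

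For Theorem 4.2, we delete the treatments whose dosage is near $0$ or $1$ and apply Theorem 4.3 to the rest. Each deleted coefficient costs more under $\mathbf d$ than it can cost under the half dosage. ∎

The threshold $n_\star$ is sharp.

**Corollary 4.4.** *Fix $k$ and $b<\tau$, and let $p\to\infty$ with $n/K\to\alpha$. If $\alpha>1+1/b$, the half dosage is eventually the unique minimizer of $R$. If $1+1/\tau<\alpha<1+1/b$, it is eventually not a minimizer.*

The first claim is Theorem 4.2. In the second case, Theorem 4.3 gives $R(\mathbf{\tfrac12})\to1/(\alpha-1)>b$, whereas $\mathbf d=\mathbf 0$ makes $G$ singular and has risk $b$.

## 5. Extensions

In this section, we let the order of interactions grow and then enlarge the class of designs. Proofs are in Appendix B.

### 5.1 Interactions of Arbitrary Order

The constant $n_0$ in Theorem 4.2 depends on $k$. An extra factor of $p$ in the sample size removes this dependence.

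**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for all $1\le k\le p$, the half dosage is the unique minimizer of $R$ whenever*

$$n\ge C_0K\big(p+\ln(1+\tau)+1/b\big).\tag{3}$$

When $k=p$, the matrix $G$ is invertible only if all $2^p$ combinations are observed. By the coupon collector problem, this alone takes order $pK$ units.

### 5.2 Arbitrary Distributions over Combinations

Suppose now that the assignments are drawn independently from an arbitrary distribution $\pi$ on $\{-1,1\}^p$, and define $R(\pi)$, $\Sigma(\pi)$ and $V(\pi)$ as before. Shyamal et al. (2025, Appendix B) extend their near-optimality statement to this class. Here the population matrix need not single out a design, since every $2k$-wise uniform distribution has $\Sigma=I$. The finite-sample risk breaks the tie.

**Theorem 5.2.** *There is an absolute constant $C_0$ such that, for all $1\le k\le p$, the uniform distribution is the unique minimizer of $R(\pi)$ whenever*

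$$n\ge C_0K\big(K\ln K+\ln(1+\tau)+1/b\big).$$

In particular, independent sampling from a proper fraction of the cube is strictly worse than the half dosage, whatever the resolution of the fraction.

## 6. Discussion

We have shown that the half dosage is exactly optimal. For fixed $k$, this holds essentially as soon as least squares becomes more accurate than the zero estimator.

**Limitations and Future Work.** The constant $n_0$ is not explicit, so Theorem 4.2 does not certify a particular small experiment. We do not know whether the factors $p$ and $K\ln K$ in Section 5 can be reduced to $\ln K$. Our results also concern a single round and a correctly specified model. In later rounds, past data break the sign symmetry used in the proofs.

## A. Proofs for Section 4

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\partial_i=\partial/\partial\mu_i$, and $\mathbb E_0$ for expectation under the half dosage.

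### A.1 Proof of Lemma 4.1

The risk is a finite sum of probabilities, each polynomial in $\mu$, with fixed weights. Flipping coordinate $i$ in every unit replaces $\mu_i$ by $-\mu_i$. It also conjugates $G$ by a diagonal sign matrix, so $\Psi$ is unchanged. This proves evenness.

Let $\chi_i=(x_i-\mu_i)/\sqrt{1-\mu_i^2}$, $\chi_S=\prod_{i\in S}\chi_i$ and $z=(\chi_S)_{|S|\le k}$. The $\chi_S$ are orthonormal, so $z=L\phi$ for a matrix $L$ with $L\Sigma L^\top=I$. Hence $\Sigma^{-1}=L^\top L$ and $V=\|L\|_F^2=\sum_S\mathbb E_0\chi_S^2$. This is the formula in (1). The inequality follows from $\prod(1+t_i)\ge1+\sum t_i$ for $t_i\ge0$. ∎

Put $A=LL^\top$, $z_j=z(x_j)$ and $W_m=\sum_{j\le m}z_jz_j^\top$. Then

$$T=\operatorname{tr}(AW_n^{-1}),\qquad \operatorname{tr}A=V,\qquad \operatorname{tr}A^{-1}=K.\tag{4}$$

### A.2 Properties of the Gram Matrix

In Sections A.2–A.4, we assume that $\mathbf d$ is $\gamma$-regular, $n\ge(1+\varepsilon)K$, $\tau\le n^r$, and $n$ is large. Any $p\ge1$ is allowed. Constants may depend on $k,\varepsilon,r,\gamma$. Set

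$$h=\frac1{n-K},\qquad w=\frac1{nh}=1-\frac Kn,\qquad \delta=\sqrt{\frac{K_1}n}.$$

Then $h\asymp1/n$ and $w\asymp1$. Since $K_1\le p^{k-1}$ and $p\le kK^{1/k}$, we have $n^{-1/2}\le\delta\le Cn^{-1/(2k)}$. The entries of $z$ are bounded, so $\|z\|^2\le CK$.

We write $Y=O_*(t)$ if $\|Y\|_{L^s}\le C_st$ for every finite $s$. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$.

We use hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 10.21). Let $f$ have degree at most $j$ in independent bits, each taking both values with probability at least $\lambda$. Then $\|f\|_{L^s}\le((s-1)/\lambda)^{j/2}\|f\|_{L^2}$ for $s\ge2$. For uniform bits, the factor can be taken to be $(s-1)^{j/2}$. Here $\lambda\ge\gamma/4$, so $u^\top z=O_*(\|u\|)$ for fixed $u$. By diagonalization, $z^\top Fz=O_*(\operatorname{tr}F)$ for fixed $F\succeq0$.

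**Lemma A.1.** *For a fixed matrix $F$,*

$$z^\top Fz-\operatorname{tr}F=O_*(\sqrt{K_1}\|F\|_F),\qquad z_1^\top Fz_2=O_*(\|F\|_F).$$

*Moreover, every real function $g(x)$ satisfies*

$$\|\mathbb E[gzz^\top]\|_F\le\sqrt K\,|\mathbb Eg|+C\sqrt{K_1}\,\|g\|_{L^2}.\tag{5}$$

*Proof.* The function $\chi_i^2-1$ is a bounded multiple of $\chi_i$. Hence $\chi_S\chi_{S'}$ is a combination, with bounded coefficients, of the at most $2^k$ functions $\chi_U$ with $S\triangle S'\subseteq U\subseteq S\cup S'$.

A given $U\ne\emptyset$ arises from at most $3^{2k}K_1$ pairs $(S,S')$. Indeed, $|U|\le2k$, and the set $S\setminus U=S'\setminus U$ has at most $k-1$ elements and avoids a fixed element of $U$. Applying Cauchy–Schwarz to the coefficient of each $\chi_U$ gives $\operatorname{Var}(z^\top Fz)\le CK_1\|F\|_F^2$. Also $\mathbb E(z_1^\top Fz_2)^2=\|F\|_F^2$. Hypercontractivity gives the higher moments.

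For (5), write $\mathbb E[g\,z^\top Fz]=\mathbb Eg\operatorname{tr}F+\operatorname{Cov}(g,z^\top Fz)$ and maximize over $\|F\|_F=1$. ∎

**Lemma A.2.** *With probability at least $1-Ce^{-cn}$, we have $W_{n-3}\succeq cnI$.*

*Proof.* We use most of the units to control a regularized inverse, and the rest to remove the regularization. Let $m=\lceil(1-\varepsilon/4)n\rceil$ and $\Theta=4/\varepsilon$. Then $m\ge(1+\varepsilon/2)K$.

*First stage.* Fix $\eta>0$, and let $F=(W_m+\eta nI)^{-1}$ and $t=\mathbb E\operatorname{tr}F$. Replacing one unit changes $\operatorname{tr}F$ by at most $1/(\eta n)$. McDiarmid's inequality gives $\mathbb P(|\operatorname{tr}F-t|>s)\le2e^{-2s^2\eta^2n}$. Together with Lemma A.1, this shows that $a=z_{m+1}^\top Fz_{m+1}$ satisfies $\mathbb E|a-t|\to0$. By exchangeability and the Sherman–Morrison formula,

$$K\ge\mathbb E\operatorname{tr}\big[(W_{m+1}+\eta nI)^{-1}W_{m+1}\big]=(m+1)\,\mathbb E\frac a{1+a}.$$

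Thus $t\le2/\varepsilon+o(1)$, and $\operatorname{tr}F\le\Theta$ except with exponentially small probability. The bound $\Theta$ does not depend on $\eta$.

*Second stage.* Suppose that $W\succ uI$ and $\operatorname{tr}(W-uI)^{-1}\le\Theta$. For $0<\theta\le1/(2\Theta)$, let $F=(W-(u+\theta)I)^{-1}$. Then

$$F\succ0,\qquad \operatorname{tr}F\le2\Theta,\qquad \operatorname{tr}F\le\Theta+\theta\operatorname{tr}F^2.$$

Let $z$ be the feature vector of a new unit. By the Paley–Zygmund inequality, $z^\top F^2z\ge\frac12\operatorname{tr}F^2$ with probability at least $2\rho$, where $\rho=\rho(k,\gamma)>0$. By Markov's inequality, $z^\top Fz\le2\Theta/\rho$ except with probability $\rho$. Take $\theta=(2+4\Theta/\rho)^{-1}$. With probability at least $\rho$,

$$\operatorname{tr}\big(W+zz^\top-(u+\theta)I\big)^{-1}=\operatorname{tr}F-\frac{z^\top F^2z}{1+z^\top Fz}\le\Theta.$$

When this happens, increase $u$ by $\theta$, and otherwise leave it unchanged. In both cases the hypothesis persists for $W+zz^\top$.

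Start from $u=-\eta n$ and add the next $n-3-m\ge\varepsilon n/8$ units. The number of increases dominates a binomial variable, so it is at least $\rho\varepsilon n/16$ except with exponentially small probability. Choosing $\eta=\theta\rho\varepsilon/32$ gives a final value $u\ge\eta n$. ∎

Let $H_m=(W_m+n^{-4}I)^{-1}$. By Lemma A.2, $\|H_m\|=O_*(1/n)$ for $m\ge n-3$.

**Lemma A.3.** *Let $H=H_m$ with $n-2\le m\le n$, and let $z=z_{m+1}$ and $\omega=(1+z^\top Hz)^{-1}$. For a fixed matrix $F$ and a fixed orthogonal projection $P$ of rank at most $2K_1$:*

1. $\omega-w=O_*(\delta)$ *and* $\|\mathbb EH-hI\|\le C\delta/n$;
2. $|\mathbb E\operatorname{tr}(FH)-h\operatorname{tr}F|\le C\delta^2\|F\|$;
3. $\operatorname{tr}(FH)=(1+O_*(\delta))\,h\operatorname{tr}F$ *if* $F\succeq0$;
4. $\|P(H-hI)P\|_F=O_*(\delta\sqrt{K_1}/n)$.

*Proof.* Let $\mathcal L$ be a linear map into a Hilbert space. Burkholder's inequality for the Doob martingale, with exchangeability, gives

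$$\|\mathcal L(H-\mathbb EH)\|_{L^s}\le C_s\sqrt n\,\|\mathcal L(H_{m-1}-H)\|_{L^s}\qquad(s\ge2).$$

The difference $H_{m-1}-H$ is $H_{m-1}z_mz_m^\top H_{m-1}$ times a scalar in $[0,1]$. Hence, for fixed unit vectors $u,v$,

$$\begin{gathered}u^\top(H-\mathbb EH)v=O_*(n^{-3/2}),\qquad \operatorname{tr}F(H-\mathbb EH)=O_*(n^{-1/2}\|F\|),\\ \|P(H-\mathbb EH)P\|_F=O_*(K_1n^{-3/2}).\end{gathered}\tag{6}$$

By (6) and Lemma A.1, $z^\top FHz-\mathbb E\operatorname{tr}(FH)=O_*(\delta\|F\|)$. Taking $F=I$ gives $\omega-\mathbb E\omega=O_*(\delta)$.

Since $H_{m+1}z=\omega Hz$, exchangeability gives

$$(m+1)\,\mathbb E[\omega Hzz^\top]=\mathbb E[H_{m+1}W_{m+1}]=I-n^{-4}\mathbb EH_{m+1}.\tag{7}$$

The trace of the left side is $(m+1)(1-\mathbb E\omega)$. So $\mathbb E\omega=w+O(1/n)$ and $\omega-w=O_*(\delta)$. It follows that $\mathbb E[(\omega-w)(u^\top Hz)(z^\top v)]=O(\delta/n)$, and (7) yields item 1.

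Next, multiply (7) by $F$ and take traces. The covariance of $\omega$ and $z^\top FHz$ is $O(\delta^2\|F\|)$. Therefore $w\,\mathbb E\operatorname{tr}(FH)=\operatorname{tr}F/n+O(\delta^2\|F\|)$, which is item 2. Items 3 and 4 follow from item 1 and (6), after diagonalizing $F$ for item 3. ∎

**Lemma A.4.** *W.o.p., $T=(1+O(\sqrt\delta))hV$. If (2) holds, then $\Psi=T$ w.o.p., and $\tilde T=\operatorname{tr}(AH_n)$ satisfies $\mathbb E|\Psi-\tilde T|\le Cn^{-5}hV$.*

*Proof.* By Lemma A.3(3) and Markov's inequality, $|\tilde T-hV|\le\sqrt\delta\,hV$ w.o.p. On the event of Lemma A.2, $\tilde T\le T\le(1+Cn^{-5})\tilde T$. Under (2), these bounds imply $T\le\tau$. The exceptional event contributes negligibly, because $\Psi\le n^r$, $\tilde T\le n^4V$ and $hV\ge1/n$. ∎

### A.3 Curvature of the Risk

**Lemma A.5.** *Suppose that (2) holds and $V-K\le\Lambda K_1$. Then for every $i$,*

$$|\partial_i^2R-h\,\partial_i^2V|\le C_\Lambda\,\delta K_1/n.$$

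*Proof.* Constants in this proof may depend on $\Lambda$.

*Step 1: Conditioning of $A$.* Let $\ell$ be the density of the uniform distribution with respect to the law of $x$. By (1), $\mathbb E\ell^2=\prod_j(1-\mu_j^2)^{-1}\le e^{\Lambda/2}$. For $f$ of degree at most $k$,

$$\mathbb E_0f^2\le\|\ell\|_{L^2}\|f\|_{L^4}^2\le C\,\mathbb Ef^2.$$

Hence $\|A\|=\|\Sigma^{-1}\|\le C$.

*Step 2: The derivatives.* Write $\xi=\chi_i(x)$, $\xi_j=\chi_i(x_j)$ and $\Delta=\mathbb E[\xi zz^\top]$. Then $\|\Delta\|\le C$ and $\Delta=P\Delta P$, where $P$ projects onto the $2K_1$ coordinates $S$ with $|S\setminus\{i\}|\le k-1$.

The law of one unit is affine in $\mu_i$, with logarithmic derivative $\xi/\sqrt{1-\mu_i^2}$. Thus $\partial_i\Sigma=L^{-1}\Delta L^{-\top}/\sqrt{1-\mu_i^2}$ and $\partial_i^2\Sigma=0$, and

$$\partial_i^2R=\frac{n(n-1)\,\mathbb E[\Psi\xi_1\xi_2]}{1-\mu_i^2},\qquad \partial_i^2V=\frac{2\operatorname{tr}(A\Delta^2)}{1-\mu_i^2}.$$

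Since $hV\le C$ and $\operatorname{tr}(A\Delta^2)\le CK_1$, Lemma A.4 reduces the claim to

$$\mathbb E[\tilde T\xi_1\xi_2]=2hn^{-2}\operatorname{tr}(A\Delta^2)+O(\delta K_1n^{-3}).\tag{8}$$

*Step 3: Removing two units.* Let $H$ be the regularized inverse formed from units $3,\dots,n$, and let $Q=HAH$. For $j,l\in\{1,2\}$, put

$$a_{jl}=z_j^\top Hz_l,\quad q_{jl}=z_j^\top Qz_l,\quad \omega_j=(1+a_{jj})^{-1},\quad \zeta=\omega_1\omega_2a_{12}^2.$$

The Woodbury formula gives

$$\begin{gathered}\tilde T=\operatorname{tr}(AH)-\omega_1q_{11}-\omega_2q_{22}+\frac J{1-\zeta},\\ J=2\omega_1\omega_2a_{12}q_{12}-\zeta(\omega_1q_{11}+\omega_2q_{22}).\end{gathered}\tag{9}$$

Each of the first three terms of $\tilde T$ omits one of the two units, so it is orthogonal to $\xi_1\xi_2$. By Lemma A.1, the variables

$$\omega_1,\quad\omega_2,\quad nq_{11},\quad nq_{22},\quad n^{1/2}a_{12},\quad n^{3/2}q_{12}\tag{10}$$

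are $O_*(1)$. Also $(1-\zeta)^{-1}\le(1+a_{11})(1+a_{22})=O_*(1)$. Hence $J/(1-\zeta)=J+J\zeta+O_*(n^{-4})$.

The variable $n^3J\zeta$ is a fixed polynomial in (10). Resample the single entry $x_{1,i}$. This moves $z_1$ by a vector of norm at most $C\sqrt{K_1}$ that is independent of $(z_2,H)$. Each variable in (10) therefore changes by $O_*(\delta)$. The resampled polynomial is orthogonal to $\xi_1\xi_2$, so $\mathbb E[J\zeta\xi_1\xi_2]=O(\delta n^{-3})$.

It remains to treat $J$. Dropping the unit index, define

$$M=\mathbb E[\xi\omega zz^\top\mid H],\qquad N=\mathbb E[\xi\omega^2q\,zz^\top\mid H].$$

Since the two units are independent,

$$\mathbb E[J\xi_1\xi_2\mid H]=2\operatorname{tr}(HMQM)-2\operatorname{tr}(HMHN).\tag{11}$$

*Step 4: Approximating $M$ and $N$.* By Lemma A.1, the pair $(a,nq)$ is within $O_*(\delta)$ of $(\operatorname{tr}H,n\operatorname{tr}Q)$. By Lemma A.3(1), both

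$$g=\omega-w\qquad\text{and}\qquad g=n(\omega^2q-w^2\operatorname{tr}Q)$$

are then $O_*(\delta)$.

Both also satisfy $\mathbb E[\xi g\mid H]=O_*(\delta^2)$. To see this, expand the functions $1/(1+a)$ and $t/(1+a)^2$ of $(a,t)=(a,nq)$ around $(\operatorname{tr}H,n\operatorname{tr}Q)$. Their first and second derivatives are bounded by $C(1+t)$ on $[0,\infty)^2$, so the quadratic remainders are $O_*(\delta^2)$. The constant terms are orthogonal to $\xi$. The linear terms give $O_*(1)$ multiples of $\operatorname{tr}(H\Delta)$ and $n\operatorname{tr}(Q\Delta)$, which are $O_*(K_1/n)$.

Apply (5) to $\xi g$, conditionally on $H$. As $\sqrt K\delta\le\sqrt{K_1}$, we get

$$\|M-w\Delta\|_F+n\|N-w^2(\operatorname{tr}Q)\Delta\|_F=O_*(\delta\sqrt{K_1}).$$

Let $Q'=Q-w(\operatorname{tr}Q)H$, so that $\|Q'\|=O_*(n^{-2})$. Using $\|\Delta\|_F\le C\sqrt{K_1}$ and then Lemma A.3(4), the right side of (11) equals

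$$2w^2\operatorname{tr}(H\Delta Q'\Delta)+O_*(\delta K_1n^{-3})=2w^2h\operatorname{tr}(Q'\Delta^2)+O_*(\delta K_1n^{-3}).\tag{12}$$

*Step 5: The mean of $Q'$.* Add one unit back, obtaining $H^+=H-\omega Hzz^\top H$. Then $H^+AH^+z=\omega Qz-\omega^2qHz$. Write $H^+A=H^+AH^+(H^+)^{-1}$ and use exchangeability. With errors in operator norm,

$$\begin{aligned}\mathbb E[H^+]A&=(n-1)\,\mathbb E[(\omega Q-\omega^2qH)zz^\top]+O(n^{-6})\\&=(n-1)\,w\,\mathbb EQ'+O(\delta/n).\end{aligned}$$

The second line follows by testing against fixed unit vectors and using the two bounds $g=O_*(\delta)$. By Lemma A.3(1), the left side is $hA+O(\delta/n)$. Hence $\mathbb EQ'=h^2A+O(\delta n^{-2})$. Taking expectations in (12) and using $wh=1/n$ proves (8). ∎

### A.4 Proof of Theorem 4.3

The first formula follows from Lemmas A.3(3) and A.4.

For the second, write $A=A_1+A_2$, where $A_2$ is the positive part of $A-2I$. Then $\|A_1\|\le2$. Since $(\lambda-2)_+\le\lambda+\lambda^{-1}-2$ for $\lambda>0$, Eq. (4) gives $\operatorname{tr}A_2\le V-K$. Apply Lemma A.3(2) to $A_1$ and Lemma A.3(3) to $A_2$. With Lemma A.4, the function $e=R-hV$ satisfies

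$$|e(\mu)|\le Ch\big(K_1+\delta(V-K)\big).$$

This bound also applies at $\mu=0$, where $V=K$.

Fix $\Lambda\ge1$. If $V-K>\Lambda K_1$, it follows that

$$|e(\mu)-e(0)|\le C(\Lambda^{-1}+\delta)\,h(V-K).$$

If $V-K\le\Lambda K_1$, Lemma A.5 applies throughout the box $\prod_i[-|\mu_i|,|\mu_i|]$, because $V$ increases in each $|\mu_i|$. By evenness, $\partial_ie$ vanishes when $\mu_i=0$. Integrating twice in one coordinate at a time and using (1) gives

$$|e(\mu)-e(0)|\le C_\Lambda\delta K_1\|\mu\|_2^2/n\le C_\Lambda\delta\,h(V-K).$$

Letting $n\to\infty$ and then $\Lambda\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 4.2

The hypothesis implies $n\ge(1+\varepsilon)K$ and $(1+\varepsilon)hK\le b$. In particular, $R(\mathbf{\tfrac12})=(1+o(1))hK$. By Lemma A.2 with $\gamma=1$, there is a constant $c_0\in(0,1]$ such that $G\succeq c_0nI$ w.o.p. under the half dosage. Now set $\gamma=c_0/6$.

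Given $\mathbf d$, let $D=\{i:1-\mu_i^2<\gamma\}$. A subscript $\circ$ refers to the design on the treatments outside $D$, with the same $n,b,\tau$. Its dosage is $\gamma$-regular. If $D=[p]$, then $K_\circ=V_\circ=1$ and $T_\circ=1/n$, and the facts used below about this design are immediate. Put $K_\bullet=K-K_\circ$ and $t=K_\bullet/(2\gamma n)$.

*The deleted coefficients.* Suppose $G$ is invertible. If $S$ meets $D$, let $v$ be the coefficient vector of $\prod_{i\in S}(x_i-\mu_i)$. As $v_S=1$, Cauchy–Schwarz gives $(G^{-1})_{SS}\ge1/(v^\top Gv)$. The denominator is a sum of $n$ independent variables in $[0,4^k]$, each with mean below $\gamma$. By Hoeffding's inequality, w.o.p. it is at most $2\gamma n$ for all such $S$. The block of $G^{-1}$ on the remaining coordinates dominates $G_\circ^{-1}$. Thus, w.o.p.,

$$T\ge T_\circ+t=(1+o(1))(h_\circ V_\circ+t),\tag{13}$$

where the equality is Lemma A.4. The inequality is trivial when $G$ is singular.

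*Case 1: $h_\circ V_\circ+t\ge(1+\varepsilon/2)hK$.* Since $\Psi\ge\min(T,b)$, Eq. (13) gives $R(\mathbf d)\ge(1+\varepsilon/2-o(1))hK$. Therefore

$$R(\mathbf d)-R(\mathbf{\tfrac12})\ge\frac{\varepsilon K}{4n}\ge\frac{\varepsilon K_1}{kn}\cdot\frac p4.$$

This suffices, as $\|\mathbf d-\mathbf{\tfrac12}\|_2^2\le p/4$.

*Case 2: $h_\circ V_\circ+t<(1+\varepsilon/2)hK$.* Theorem 4.3, with $\varepsilon/3$ in place of $\varepsilon$, gives $R_\circ(\mathbf d)-R_\circ(\mathbf{\tfrac12})\ge(V_\circ-K_\circ)/(2n)$. We claim that

$$R(\mathbf d)-R(\mathbf{\tfrac12})\ge\frac{K_\bullet+(V_\circ-K_\circ)/2}n.\tag{14}$$

This is already proved if $D=\emptyset$, so assume $K_\bullet\ge1$. By (13), w.o.p. $T_\circ+t\le b$, and hence $\Psi\ge\Psi_\circ+t$. So $R(\mathbf d)\ge R_\circ(\mathbf d)+t-n^{-2}$.

Under the half dosage, Cauchy interlacing gives $T\le T_\circ+K_\bullet/\lambda_{\min}(G)$, and $T_\circ\le T\le\tau$ w.o.p. So $R(\mathbf{\tfrac12})\le R_\circ(\mathbf{\tfrac12})+K_\bullet/(c_0n)+n^{-2}$. As $t=3K_\bullet/(c_0n)$, these bounds give (14).

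Finally, by (1) for the smaller design,

$$K_1\|\mu\|_2^2=\sum_{|S|\le k}\sum_{i\in S}\mu_i^2\le kK_\bullet+(V_\circ-K_\circ)/2.$$

The right side of (14) is therefore at least $K_1\|\mu\|_2^2/(kn)$, which suffices. ∎

## B. Proofs for Section 5

All constants in this appendix are absolute, and $C_0$ is chosen last. Let $\kappa=K/n$. Since $K\ge p+1$, we may assume (3) for both theorems.

### B.1 Localization and Second Derivatives

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most $K$, whose mean has spectrum in $[m_-,m_+]$. The sum has spectrum in $[m_-/2,2m_+]$ except with probability $2Ke^{-m_-/(8K)}$.

Hence, if $e^{-4}I\preceq\Sigma\preceq e^4I$, the Gram matrix of $n$ or $n-2$ units has spectrum in $[e^{-6}n,e^6n]$ except with probability

$$2Ke^{-c/\kappa}\le\frac{n^{-4}}{1+\tau}.\tag{15}$$

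The inequality follows from (3) and $K\le2^p$. We call a Gram matrix with such a spectrum *good*. Its inverse has trace at most $C\kappa\le\tau$.

**Lemma B.1.** *If $R(\pi)\le R(\mathbf{\tfrac12})$, then $\Sigma(\pi)$ is invertible and $V(\pi)-K\le CK\kappa$.*

*Proof.* Under the half dosage, $\hat G=G/n$ has trace $K$ and $\mathbb E\|\hat G-I\|_F^2\le K\kappa$. The identity $\hat G^{-1}=2I-\hat G+(\hat G-I)^2\hat G^{-1}$ and (15) give

$$R(\mathbf{\tfrac12})\le\kappa(1+C\kappa)<b/2.$$

If $\Sigma(\pi)$ is singular, then $R(\pi)=b$, contrary to the hypothesis. Otherwise, let $Y=\operatorname{tr}(\Sigma^{-2}G)/V^2$. Then $\mathbb EY=n/V$, and $T\ge1/Y$ by Cauchy–Schwarz. For $t=\min(V/n,b/2)$,

$$\Psi\ge\min(1/Y,b)\ge2t-t^2Y.$$

Thus $R(\pi)\ge t$, and the claim follows. ∎

Let $\nu$ be a signed measure on the cube with total mass zero. Then

$$\frac{d^2}{dt^2}R(\pi+t\nu)\Big|_{t=0}=n(n-1)\,\mathbb E\mathcal I,\qquad \mathcal I=\sum_{x_1,x_2}\nu(x_1)\nu(x_2)\Psi,\tag{16}$$

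where the expectation is over units $3,\dots,n$. We always have $|\mathcal I|\le\tau\|\nu\|_1^2$.

When the Gram matrix of these units is good, let $H$ be its inverse and define the functions

$$\omega=(1+\phi^\top H\phi)^{-1},\qquad v=\omega^{1/2}H^{1/2}\phi,\qquad u=v^\top Hv.$$

Note that $\|v\|^2=1-\omega\le C\kappa$. Define the tensors

$$U_m=\sum_x\nu(x)\,v(x)^{\otimes2m},\qquad U_m'=\sum_x\nu(x)\,u(x)\,v(x)^{\otimes2m}.$$

Norms of tensors are Euclidean.

**Lemma B.2.** *If the Gram matrix of units $3,\dots,n$ is good, then*

$$\mathcal I\ge\sum_{m\ge1}\Big(\frac cn\|U_m\|^2-Cn\|U_m'\|^2\Big).$$

*Proof.* For all $x_1,x_2$ we have $T\le\operatorname{tr}H\le\tau$, so $\Psi=T$. Use the algebraic identity (9) with $z=\phi$, $A=I$ and no regularization. Its first three terms contribute nothing, since $\nu$ has mass zero. With $v_j=v(x_j)$ and $u_j=u(x_j)$, the last term is

$$\sum_{m\ge1}\Big(2\langle v_1,v_2\rangle^{2m-1}v_1^\top Hv_2-\langle v_1,v_2\rangle^{2m}(u_1+u_2)\Big).$$

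Summing against $\nu\otimes\nu$ gives

$$\mathcal I=2\sum_{m\ge1}\Big(\langle U_m,(H\otimes I\otimes\dots\otimes I)U_m\rangle-\langle U_m,U_m'\rangle\Big).$$

Now use $H\succeq e^{-6}I/n$ and the AM–GM inequality. ∎

### B.2 Proof of Theorem 5.1

Since $\binom pj\le\binom p{k-j}$ for $j\le k/2$, we have $pK_1\ge kK/2$. By Lemma B.1 and (1), every minimizer satisfies $k\sum_i\mu_i^2/(1-\mu_i^2)\le Cp\kappa$. It therefore lies in

$$\mathcal B=\Big\{\mu\in(-1,1)^p:\ k\sum_i\frac{\mu_i^2}{1-\mu_i^2}\le1\Big\}.$$

This set is closed under shrinking coordinates. By evenness, it suffices to show that $\partial_i^2R>0$ on $\mathcal B$ for every $i$.

Fix $\mu\in\mathcal B$, and let $\ell=\prod_j(1+\mu_jx_j)$ be the density of $x$ with respect to the uniform distribution. Then $\ell^{\pm1}\le e^{1\pm\langle\mu,x\rangle}$. Under the uniform distribution, $\|\ell^{\pm1}\|_{L^{k+1}}\le e^{1+(k+1)\|\mu\|_2^2/2}\le e^2$. For $f$ of degree at most $k$, Hölder's inequality and hypercontractivity give

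$$\mathbb E_0[\ell^{\pm1}f^2]\le e^2(1+2/k)^k\,\mathbb E_0f^2\le e^4\,\mathbb E_0f^2.$$

Also $(\mathbb E_0f^2)^2\le\mathbb E_0[\ell f^2]\,\mathbb E_0[\ell^{-1}f^2]$. Hence $e^{-4}I\preceq\Sigma\preceq e^4I$, and (15) applies.

Let $\nu$ be the derivative of the law of $x$ in $\mu_i$. Then $\|\nu\|_1=1$, and $\sum_x\nu(x)g(x)=\frac12\mathbb E[g^+-g^-]$, where $g^\pm$ denotes $g$ with coordinate $i$ set to $\pm1$. As $\mu_i^2\le1/2$, we have $\mathbb E[\phi^\pm(\phi^\pm)^\top]\preceq CI$. Work on the good event. For any tensor-valued function $g$, Cauchy–Schwarz applied to each coordinate of $g$ gives

$$\|\mathbb E[\phi^\pm\otimes g]\|\le C\sup\|g\|,\qquad \|\mathbb E[v^\pm\otimes g]\|\le Cn^{-1/2}\sup\|g\|.\tag{17}$$

We have $\|\phi^+-\phi^-\|=2\sqrt{K_1}$, and the map $y\mapsto y/\sqrt{1+\|y\|^2}$ is $1$-Lipschitz. Hence

$$\|v^+-v^-\|\le C\sqrt{K_1/n},\qquad |u|\le C\kappa/n,\qquad n|u^+-u^-|+|\omega^+-\omega^-|\le C\sqrt{\kappa K_1/n}.$$

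Expand $(uv^{\otimes2m})^+-(uv^{\otimes2m})^-$ by changing one factor at a time. Each of the $2m+1$ terms retains a factor $v^+$ or $v^-$. Applying (17) to that factor gives

$$\|U_m'\|\le m(C\kappa)^m\sqrt{K_1}/n^2.$$

The same argument shows that $\sum_x\nu(1-\omega)\phi\phi^\top$ has Frobenius norm at most $C\kappa\sqrt{K_1}$. On the other hand, $\sum_x\nu\phi\phi^\top=\partial_i\Sigma$ equals $1$ at the $2K_1$ entries with $S\triangle S'=\{i\}$. Therefore

$$\|U_1\|=\Big\|H^{1/2}\Big(\sum_x\nu\omega\phi\phi^\top\Big)H^{1/2}\Big\|_F\ge c\sqrt{K_1}/n.$$

Lemma B.2 now gives $\mathcal I\ge(c-C\kappa^2)K_1n^{-3}$ on the good event. By (15), its complement changes $\mathbb E\mathcal I$ by at most $n^{-4}$. For large $C_0$, Eq. (16) yields $\partial_i^2R>0$. ∎

### B.3 Proof of Theorem 5.2

Let $\eta$ be a small absolute constant, and let $\mathcal C$ be the convex set of distributions with $\|\Sigma-I\|_F\le\eta$. The eigenvalues $\lambda_j$ of $\Sigma$ satisfy $V-K=\sum_j(\lambda_j-1)^2/\lambda_j$. Since $K\kappa\le C/C_0$, Lemma B.1 places every minimizer in $\mathcal C$. We show that $R$ is strictly convex there.

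Fix $\pi\in\mathcal C$ and $\nu\ne0$ of total mass zero. Let $\hat G$ be $1/n$ times the Gram matrix of units $3,\dots,n$. We use Talagrand's inequality (Bousquet, 2002). Let $Z$ be the supremum of sums of at most $n$ i.i.d. centered variables, each bounded in absolute value by $M$ and with variance at most $s^2$. Then $Z\le2\mathbb EZ+Cs\sqrt{nt}+CMt$ except with probability $e^{-t}$.

Apply this to the centered functions $\phi^\top F\phi$ with $\|F\|_F\le1$, so that $Z=n\|\hat G-\mathbb E\hat G\|_F$. We may take $M=2K$ and $s^2=2K$, because $\mathbb E(\phi^\top F\phi)^2\le K\,\mathbb E\|F\phi\|^2$. Also $\mathbb EZ\le K\sqrt n$. With $t=c_\eta/\kappa$, we obtain

$$\|\hat G-I\|_F\le2\eta\quad\text{except with probability }e^{-c_\eta/\kappa}.$$

On this event the Gram matrix is good. Since $\|\phi\|^2=K$, we have $v^\top(H^{-1}+KI)v=\omega K+(1-\omega)K=K$. Therefore

$$u=\frac\kappa n+v^\top\Gamma v,\qquad \Gamma=\frac{\hat G^{-1}-\hat G-\kappa I}n,\qquad \|\Gamma\|_F\le\frac{C\eta}n.$$

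It follows that $\|U_m'\|\le C\eta n^{-1}(\|U_m\|+\|U_{m+1}\|)$. For small $\eta$, Lemma B.2 gives $\mathcal I\ge(c/n)\sum_m\|U_m\|^2$.

Every character $\phi_S$ with $S\subseteq[p]$ is a coordinate of $\phi^{\otimes2p}$. By Parseval's identity and $\omega\ge1/2$,

$$\|U_p\|^2\ge(c/n)^{2p}\,2^p\sum_x\nu(x)^2\omega(x)^{2p}\ge\big(c/(2n)\big)^{2p}\|\nu\|_1^2.$$

After decreasing $c$, we conclude that

$$\mathbb E\mathcal I\ge\big((c/n)^{2p+1}-\tau e^{-c_\eta/\kappa}\big)\|\nu\|_1^2.$$

This is positive, because $p<K$ and $1/\kappa\ge C_0(K\ln K+\ln(1+\tau))$.

By (16), $R$ is strictly convex on $\mathcal C$, so it has exactly one minimizer. Since $R$ is invariant under flipping any coordinate of the cube, so is this minimizer. The only such distribution is the uniform one. ∎
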